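# Private Sparse CCA without a Trusted Curator: The Price of Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse canonical correlation analysis (CCA), the two-view instance of the generalized eigenvalue problem, when the views belong to two parties whose conversation must satisfy $\rho$-concentrated differential privacy. The data are $n$ Gaussian records, each view has dimension $d$, and there is one $s$-sparse canonical pair with correlation $\lambda$. For every sparsity $s$, every number of rounds $r$, and all sufficiently large $n$, we determine the weakest signal that the parties can handle, up to factors polylogarithmic in $d$. The thresholds are

$$n\lambda^2=\tilde\Theta\Big(\frac{d}{\rho}\,s^{1/r}\Big)\ \text{ for estimation},\qquad n\lambda^2=\tilde\Theta\Big(\frac{d}{\rho}\,\min\{s,\sqrt d\}^{1/r}\Big)\ \text{ for testing independence}.$$

A noisy power iteration attains both. The lower bounds hold for arbitrary protocols and follow from a structure theorem. As $n\to\infty$, the likelihood of any protocol takes the form of noisy matrix-vector products whose directions are fixed one round in advance. Its proof rests on a central limit theorem for the inner product of two arbitrary independent vectors that have been observed in Gaussian noise. For every $n$ and any number of rounds, we also show that $n\lambda^2=\Omega(d/\rho)$ is necessary, even when $s=1$.

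## 1 INTRODUCTION

The generalized eigenvalue problem (GEP) is a common language for several methods of multivariate statistics. Among them, CCA is the one that relates two high dimensional views of the same individuals, such as their genotypes and their medical images. These views are sensitive, and they are often collected by different institutions.

[Hu et al., 2023] proposed differentially private (DP) algorithms for sparse GEP, including sparse CCA, with error bounds that are logarithmic in the dimension. They assume that a trusted curator sees both views and that a good initial vector is supplied. They leave open how to find this vector privately in the sparse case.

Without a curator, initialization is the main difficulty. Once a good vector is known, one private message exploits sparsity fully (Remark 1). Without it, neither party knows which projection of its data is worth sending. The parties can improve their guesses by talking back and forth, but a general protocol may also reuse records and send nonlinear functions of the whole dataset. We ask how much any such protocol can achieve in $r$ rounds. Our contributions are as follows.

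- We give a two-party private power iteration. In $r$ rounds it estimates a canonical direction when $n\rho\lambda^2\ge \tilde O(ds^{1/r})$, and it tests independence when $n\rho\lambda^2\ge\tilde O(d\min\{s,\sqrt d\}^{1/r})$.

- We prove a normal form for all two-party private protocols under local alternatives. It bounds a protocol by noisy matrix-vector products, preserving the number of rounds and, in each round, the order of the budget. It applies to every decision problem about the cross-covariance matrix, and also to protocols limited by communication instead of privacy.

- We use the normal form to prove matching lower bounds for all $r$ and $s$. Sparsity never removes the factor $d$, but it determines how many rounds are useful. For $s\gg\sqrt d$, testing is easier than estimation. In the dense case its threshold for fixed $r$ is $\Theta(d^{1+1/(2r)}/\rho)$.

The usual route to such lower bounds controls the KL divergence between each alternative and the null. That route is inadequate here. For the power iteration this divergence is of order $(n\rho\lambda^2/d)^r$ for fixed $r$, so it becomes large long before testing is possible. Moreover, $\log d$ nats would suffice to name one coordinate of the support, which would raise a party's squared overlap with the truth from $1/d$ to $1/s$. We therefore control the shape of the likelihood as well as its size.

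The round-dependent lower bounds hold for $n\ge n_0(d,r,\rho)$, and we do not prove a polynomial bound on $n_0$. The upper bounds and the $\Omega(d/\rho)$ lower bound hold for every $n$. All proofs are in the Supplementary Materials.

## 2 RELATED WORK

Non-private minimax rates for sparse CCA are due to [Gao et al., 2015]. Private CCA is studied by [Imtiaz and Sarwate, 2017] and [Hu et al., 2023] with both views of a record in one place. Two-party DP was separated from the central model by [McGregor et al., 2010], who also bounded the information revealed by a private protocol. For private regression on vertically split data, [Auddy et al., 2026] show that interaction reduces the leading dimension dependence from quadratic to linear.

Under communication constraints, [Hadar et al., 2019] determine the cost of estimating a scalar correlation, where interaction does not help. Our Theorem 5 combines a variant of their inequality with a direct sum argument in the style of [Bar-Yossef et al., 2004]. [Sahasranand and Tyagi, 2021] test the correlation of a vector with a scalar. [Rahmani et al., 2025] estimate the whole cross-covariance matrix, and [Tan and Han, 2026] study sparse matrices. These works do not give a trade-off for each number of rounds. A round hierarchy is known in the local DP model, through pointer chasing [Joseph et al., 2020].

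Our algorithm is a version of the noisy power method [Hardt and Price, 2014]. [Simchowitz et al., 2018] prove eigenvector lower bounds for algorithms that are restricted to matrix-vector queries. We borrow their idea of tracking the growth of the overlap through truncated likelihoods, and we impose no such restriction.

Adding Gaussian observations to reduce correlations is the method of stochastic localization [Eldan, 2020, El Alaoui and Montanari, 2022]. [Girish et al., 2023] also analyze protocols by having the parties reveal extra information, and [Chakrabarti and Regev, 2012] prove anti-concentration of inner products on large rectangles. Central limit theorems for projections and inner products are studied under concentration or log-concavity assumptions by [Sudakov, 1978] and [Jiang et al., 2020]. Theorem 4 needs neither assumption.

## 3 PRELIMINARIES

**Notations:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. The standard Gaussian measure is $\gamma$, and $c,C$ are absolute constants. We put $\bar s=s\log(ed/s)$. The vector $\mathrm{trunc}(g,s)$ keeps the $s$ entries of $g$ with largest absolute value. Primes mark Bob's quantities.

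**Definition 1** (Concentrated DP [Bun and Steinke, 2016]). An algorithm is $\rho$-CDP if, on any two datasets that differ in one record, its output laws have Rényi divergence of order $\alpha$ at most $\alpha\rho$ for all $\alpha>1$. We assume $0<\rho\le1$.

An $\epsilon$-DP algorithm is $\epsilon^2/2$-CDP. Gaussian noise of variance $\Delta^2/(2\rho)$ makes a statistic of $\ell_2$-sensitivity $\Delta$ $\rho$-CDP. The parameters add under composition.

**Definition 2** (Sparse CCA). Under $P_\Delta$, the matrices $X,Y\in\mathbb R^{n\times d}$ have i.i.d. pairs of rows $(x_i,y_i)$. Each pair is centered Gaussian, with identity marginal covariances and $\mathbb E x_iy_i^T=\Delta$. In sparse CCA, $\Delta=\lambda uv^T$ with $s$-sparse unit vectors $u,v$ and $0<\lambda\le1/2$. Thus $(u,v)$ is the leading eigenvector of the GEP with $A=\left(\begin{smallmatrix}0&\Delta\\ \Delta^T&0\end{smallmatrix}\right)$ and $B=I$.

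**Definition 3** (Two-party protocol). Alice holds $X$ and Bob holds $Y$. An $r$-round protocol has $r$ alternating messages, each a finite bit string. Each message is a randomized function of the sender's matrix, public coins, and the earlier messages. The transcript $\Pi_t$ consists of the public coins and the first $t$ messages. The protocol is $\rho$-CDP if $\Pi_r$ is $\rho$-CDP with respect to the records $(x_i,y_i)$. The last receiver computes an answer from $\Pi_r$ and its own matrix.

Our lower bounds do not require the answer to be private. Our algorithm keeps it private.

**Definition 4** (Tasks). Consider all sparse CCA models with correlation in $[\lambda,1/2]$.

- A protocol *estimates at level $\lambda$* if, in each model, it returns with probability at least $2/3$ a unit vector whose squared inner product with the last receiver's canonical direction is at least $3/4$.
- It *tests at level $\lambda$* if it rejects with probability at least $2/3$ in each model, and with probability at most $1/3$ under $P_0$.

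The lower bounds use only the following standard facts about protocols.

**Lemma 1.** (a) Given the public coins, $\Pr[\Pi_t=\pi\mid X,Y]=F_\pi(X)F'_\pi(Y)$ for functions with values in $[0,1]$. Hence $X$ and $Y$ are independent given $\Pi_t$ under $P_0$.

(b) Under every $P_\Delta$, a $\rho$-CDP protocol has $I(X,Y;\Pi_r)\le\rho n$.

Consequently, our lower bounds also hold for non-private protocols whose messages have total entropy at most $\rho n$.

## 4 UPPER BOUNDS

In each round, one party sends noisy signs of its records along its current direction. The other party correlates these signs with its own records to obtain a new direction.

---
**Algorithm 1** Two-party DP Power Iteration

1. **Input:** $r,s,\rho$. Split the records into $r$ batches of size $m=\lfloor n/r\rfloor$. Alice draws a uniform unit vector $w_0$.
2. **for** $t=1,\dots,r$ **do** (Alice sends when $t$ is odd)
3. &emsp; For each of its rows $a_i$ in batch $t$, the sender transmits $\xi_i$, which is $\mathrm{sign}\langle a_i,w_{t-1}\rangle$ flipped with probability $1/(1+e^{\sqrt\rho})$.
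4. &emsp; The receiver, with rows $b_i$, computes $g_t=\sum_i\xi_i\sqrt d\,b_i/|b_i|+\mathcal N(0,\frac{4d}{\rho}I)$ and $w_t=g_t/|g_t|$.
5. **end for**
6. **Estimate:** return $\mathrm{trunc}(g_r,s)$, normalized.
7. **Test:** if $\bar s\le\sqrt d$, reject when $|\mathrm{trunc}(g_r,s)|^2>C_1m\bar s$. Otherwise, reject when $|g_r|^2>d(m+4d/\rho)+C_1m\sqrt d$.
---

**Theorem 1.** The transcript and the answer of Algorithm 1 are jointly $\rho$-CDP.

**Theorem 2.** There are constants $C_1,C$ such that, for $r\le d$, Algorithm 1 estimates at level $\lambda$ if
$$n\rho\lambda^2\ge C\,r\,d\,\bar s^{1/r},$$
and tests at level $\lambda$ if
$$n\rho\lambda^2\ge C\,r\,d\,\min\{\bar s,\sqrt d\}^{1/r}.$$

**Remark 1.** Suppose that $w_0$ is supplied with $\langle w_0,u\rangle^2\ge1/2$. The same proof shows that one round estimates at level $\lambda$ once $n\rho\lambda^2\ge C\bar s$ and $n\ge4d/\rho$.

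## 5 A NORMAL FORM FOR ALL PROTOCOLS

We now consider cross-covariances $H/\sqrt n$ with $H\in\mathbb R^{d\times d}$ fixed. For positive semidefinite (PSD) matrices $\Gamma,\Gamma'$, imagine observing the products $\Gamma^{1/2}H$ and $H\Gamma'^{1/2}$ in standard Gaussian noise. The likelihood ratio against $H=0$ is $\exp(\langle H,U\rangle-\frac12J(H,H))$, where $U$ is a statistic and

$$J(H,\bar H)=\mathrm{tr}(H^T\Gamma\bar H)+\mathrm{tr}(H\Gamma'\bar H^T).\tag{1}$$

The next theorem gives every protocol a likelihood of this form.

**Theorem 3** (Normal form). Fix $d,r,\rho$ and $0<\eta\le\rho/d$. For infinitely many $n$, let an $r$-round $\rho$-CDP protocol be given, with answers in a fixed compact metric space. Then there are a subsequence and a space with probability measures $(\mathbb P_H)_{H\in\mathbb R^{d\times d}}$ as follows. The space carries an answer $\hat\theta$, random matrices $U_t$, and random PSD matrices $\Gamma_t,\Gamma'_t$ for $0\le t\le r$, with $\Gamma_0=\Gamma_0'=2\eta I$. For every $H$:

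(a) The law of the protocol's answer under $P_{H/\sqrt n}$ converges weakly to the law of $\hat\theta$ under $\mathbb P_H$.

(b) $\mathbb E_H\,\mathrm{tr}(\Gamma_t+\Gamma'_t)\le24\rho$ for every $t$.

(c) Let $V_t=(\Gamma_j,\Gamma'_j)_{j\le t+1}$ for $t<r$, and let $V_r=((\Gamma_j,\Gamma'_j)_{j\le r},\hat\theta)$. Let $J_t$ be the form (1) for $\Gamma_t,\Gamma_t'$. Then for every measurable $\phi\ge0$,
$$\mathbb E_H\,\phi(V_t)=\mathbb E_0\Big[\phi(V_t)\exp\big(\langle H,U_t\rangle-\tfrac12J_t(H,H)\big)\Big].\tag{2}$$

Part (c) is where rounds are counted. The matrices of round $t+1$ belong to $V_t$, so they can depend on $H$ only through the products of round $t$.

The difficulty is that, given a transcript, $X$ and $Y$ have essentially arbitrary laws. We handle this with auxiliary observations that are used only in the analysis. Let $\tau,\tau'$ be uniform on $[\eta,2\eta]$ and let $G,G'$ be standard Gaussian matrices, all independent of each other and of everything else. Put

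$$\Omega=\tau X+\sqrt\tau\,G,\qquad\Omega'=\tau'Y+\sqrt{\tau'}\,G'.$$

Given a random element $\Pi$, let $\mathcal F=\sigma(\Pi,\tau,\tau',\Omega,\Omega')$. Define $M=\mathbb E[X|\mathcal F]$, $M'=\mathbb E[Y|\mathcal F]$, $\tilde X=X-M$, $\tilde Y=Y-M'$, and

$$S=\frac{\tilde X^TM'}{\sqrt n},\qquad R=\frac{\tilde X^T\tilde Y}{\sqrt n},\qquad\Sigma(H)=\mathbb E[\langle H,R\rangle^2\mid\mathcal F].\tag{3}$$

**Theorem 4** (Central limit theorem). Fix $d$ and $\eta>0$. For each $n$, let $X,Y\in\mathbb R^{n\times d}$ be any random matrices that are independent given $\Pi$, have finite fourth moments, and satisfy $\mathbb E|X|^2+\mathbb E|Y|^2=O(n)$. Then for all $H,\bar H\in\mathbb R^{d\times d}$,

$$\mathbb E\Big[e^{i\langle\bar H,S\rangle}\big(e^{i\langle H,R\rangle}-e^{-\Sigma(H)/2}\big)\,\Big|\,\mathcal F,Y\Big]\to0\quad\text{in probability}.$$

In words, given $\mathcal F$, the residual $R$ is asymptotically Gaussian and independent of $S$ and of all of Bob's data.

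## 6 LOWER BOUNDS

The first bound holds at every sample size.

**Theorem 5** (Any number of rounds). There is a constant $d_0$ such that, for $d\ge d_0$ and all $n,r,s$, a $\rho$-CDP protocol that estimates or tests at level $\lambda$ has $n\rho\lambda^2\ge d/200$.

The second is our main lower bound.

**Theorem 6** ($r$ rounds). There is a constant $c>0$ such that the following holds for all $d\ge d_0$, $s\le d$, $r\ge1$ and $n\ge n_0(d,r,\rho)$. An $r$-round $\rho$-CDP protocol that estimates at level $\lambda$ has
$$n\rho\lambda^2\ge\frac{c\,d}{r^2}\Big(\frac{s}{\log^3d}\Big)^{1/r}.$$
One that tests at level $\lambda$ has
$$n\rho\lambda^2\ge\frac{c\,d}{r^2}\min\Big\{\frac{s}{\log^3d},\sqrt d\Big\}^{1/r}.$$

**Corollary 1.** For $d\ge d_0$ and sufficiently large $n$, the least value of $n\lambda^2$ that $r$ rounds can handle is $\tilde\Theta(ds^{1/r}/\rho)$ for estimation and $\tilde\Theta(d\min\{s,\sqrt d\}^{1/r}/\rho)$ for testing.

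Indeed, for $r\le\log d$, Theorems 2 and 6 differ by a factor $O(r^3(\log d)^{4/r})$. For larger $r$, Theorem 5 and Algorithm 1 with $\lceil\log d\rceil$ rounds differ by a factor $O(\log d)$.

**Remark 2.** For $s=d^{\Omega(1)}$, reaching $n\rho\lambda^2\le d\,\mathrm{polylog}(d)$ takes $\Theta(\log d/\log\log d)$ rounds. By Remark 1, a warm start lowers the estimation threshold to $O(\bar s/\rho)$ in one round. So both the factor $d$ and the need for interaction come from initialization.

## 7 CONCLUSIONS

We determined, up to logarithmic factors, how signal strength trades against interaction in two-party private sparse CCA, for both estimation and testing. The bounds rest on a normal form that applies to all protocols.

Three questions remain. First, does Theorem 6 hold at constant $\lambda$, where $n$ is polynomial in $d$? Our proof uses contiguity and does not reach this regime. Second, what are the exact logarithmic factors? Third, is there a similar normal form for three or more parties?

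## References

[Auddy et al., 2026] Auddy, A., Cai, T. T., and Chakraborty, A. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

[Bar-Yossef et al., 2004] Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*

[Bun and Steinke, 2016] Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

[Chakrabarti and Regev, 2012] Chakrabarti, A. and Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*

[El Alaoui and Montanari, 2022] El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.

[Eldan, 2020] Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*.

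[Gao et al., 2015] Gao, C., Ma, Z., Ren, Z., and Zhou, H. H. Minimax estimation in sparse canonical correlation analysis. *Ann. Statist.*

[Gebelein, 1941] Gebelein, H. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.*

[Girish et al., 2023] Girish, U., Sinha, M., Tal, A., and Wu, K. Fourier growth of communication protocols for XOR functions. *FOCS*.

[Hadar et al., 2019] Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. *STOC*.

[Hardt and Price, 2014] Hardt, M. and Price, E. The noisy power method: A meta algorithm with applications. *NeurIPS*.

[Hu et al., 2023] Hu, L., Xiang, Z., Liu, J., and Wang, D. Privacy-preserving sparse generalized eigenvalue problem. *AISTATS*.

[Imtiaz and Sarwate, 2017] Imtiaz, H. and Sarwate, A. D. Differentially-private canonical correlation analysis. *GlobalSIP*.

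[Jiang et al., 2020] Jiang, H., Lee, Y. T., and Vempala, S. A generalized central limit conjecture for convex bodies. *Geometric Aspects of Functional Analysis*.

[Joseph et al., 2020] Joseph, M., Mao, J., and Roth, A. Exponential separations in local differential privacy. *SODA*.

[McGregor et al., 2010] McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. The limits of two-party differential privacy. *FOCS*.

[Rahmani et al., 2025] Rahmani, M. R., Yassaee, M. H., and Aref, M. R. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

[Sahasranand and Tyagi, 2021] Sahasranand, K. R. and Tyagi, H. Communication complexity of distributed high dimensional correlation testing. *IEEE Trans. Inf. Theory*.

[Simchowitz et al., 2018] Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

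[Sudakov, 1978] Sudakov, V. N. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*

[Talagrand, 1996] Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*

[Tan and Han, 2026] Tan, J. Y. and Han, G. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

[van der Vaart, 1998] van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press.

[Vershynin, 2018] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press.

---

# Supplementary Materials

## 1 Technical Lemmas

**Proof of Lemma 1.** For (a), let $F_\pi$ be the product of the conditional probabilities of Alice's messages, and let $F'_\pi$ be the product for Bob's.

For (b), write $z_i=(x_i,y_i)$. Independence of the records gives $I(X,Y;\Pi_r)\le\sum_iI(z_i;\Pi_r\mid z_{-i})$. Letting $\alpha\downarrow1$ in Definition 1 bounds the KL divergence between neighboring inputs by $\rho$. By convexity, each term of the sum is at most $\rho$. ∎

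We use the following published results.

**Lemma 2** ([Eldan, 2020, El Alaoui and Montanari, 2022]). Let $X$ be a random vector with finite fourth moments and let $G$ be an independent standard Gaussian vector. For $\tau>0$, put $A_\tau=\mathrm{Cov}(X\mid\tau X+\sqrt\tau G)$. Then $\mathbb EA_\tau\preceq I/\tau$ and $\frac{d}{d\tau}\mathbb EA_\tau=-\mathbb EA_\tau^2$. In particular, $\mathbb EA_\tau^2\preceq I/\eta^2$ when $\tau$ is uniform on $[\eta,2\eta]$.

**Lemma 3** ([van der Vaart, 1998, Theorems 6.6 and 7.2]). Let $T=X^TY/\sqrt n$. Under $P_0$,
$$\log\frac{dP_{H/\sqrt n}}{dP_0}=\langle H,T\rangle-\tfrac12|H|^2+o_P(1),$$
and the two sequences of measures are mutually contiguous. Suppose that $T$ and a possibly randomized statistic converge jointly in law under $P_0$ to $\mathbb P_0$. Then under $P_{H/\sqrt n}$ they converge to the law $e^{\langle H,T\rangle-|H|^2/2}\,d\mathbb P_0$.

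**Lemma 4.** (a) [Talagrand, 1996] If $\mathrm{KL}(\nu\|\gamma)<\infty$ and $Z\sim\gamma$, there is a map $a$ such that $Z+a(Z)\sim\nu$ and $\mathbb E|a(Z)|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

(b) [Gebelein, 1941] If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\lambda I$, then any square-integrable functions of $Z$ and of $Z'$ have correlation at most $|\lambda|$ in absolute value.

## 2 Proof of Theorems 1 and 2

**Proof of Theorem 1.** Regard all the vectors $g_t$ as released. A record is used in only one round. There it affects one bit, which is $\sqrt\rho$-DP and hence $\rho/2$-CDP. Given the bits, it changes the sum in $g_t$ by at most $2\sqrt d$, so $g_t$ is $\rho/2$-CDP. Composition and post-processing finish the proof. ∎

**Proof of Theorem 2.** Let $\kappa=\bar s$ for estimation and $\kappa=\min\{\bar s,\sqrt d\}$ for testing, so $1\le\kappa\le d$. By assumption, $b=m\rho\lambda^2/d$ is at least a large constant times $\kappa^{1/r}$. In particular, $4d/\rho\le m$.

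*One round.* Condition on the past. Call the sender's canonical direction $u$ and the receiver's $v$, and let $q=\langle w_{t-1},u\rangle$. The vectors $\zeta_i=\xi_i\sqrt d\,b_i/|b_i|$ are i.i.d., with $|\zeta_i|^2=d$ and $\mathbb E\zeta_i\zeta_i^T=I$. If the true correlation is $\lambda_*\ge\lambda$, then

$$\mathbb E[\xi_i\mid b_i]=\tanh(\sqrt\rho/2)\Big(2\Phi\Big(\frac{\lambda_*q\langle b_i,v\rangle}{\sqrt{1-\lambda_*^2q^2}}\Big)-1\Big),$$

where $\Phi$ is the normal distribution function. By symmetry, $\mathbb E\zeta_i=\mu v$ for a scalar $\mu$. The product $\mathbb E[\xi_i|b_i]\langle b_i,v\rangle$ has constant sign. Restricting to the event $\{1\le|\langle b_i,v\rangle|\le2,\ |b_i|^2\le10d\}$ therefore gives $|\mu|\ge c\sqrt\rho\,\lambda|q|$. Thus

$$g_t=m\mu v+E,\qquad\mathbb EE=0,\qquad\mathrm{Cov}(E)\preceq2mI,\qquad\sigma_t:=m\mu^2\ge c\,b\,d\,q^2.$$

*Iteration.* Let $z_t$ be the inverse squared overlap of $w_t$ with its target, so that $z_{t-1}=1/q^2$. Let $\mathcal A_t$ be the event $|\langle E,v\rangle|\le m|\mu|/2$ in round $t$. On this event, $z_t\le1+4|E|^2/(m\mu)^2$. With $\nu=C/b\le1/2$, Chebyshev's inequality and the bounds above give

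$$\Pr[\mathcal A_t^c\mid\text{past}]\le\nu z_{t-1}/d,\qquad\mathbb E[z_t\mathbf 1_{\mathcal A_t}\mid\text{past}]\le1+\nu z_{t-1}.$$

The event $\mathcal A_0=\{z_0\le10^4d\}$ has probability at least $0.99$. By induction,
$$\mathbb E[z_t\mathbf 1_{\mathcal A_0\cap\dots\cap\mathcal A_t}]\le2+10^4d\,\nu^t.$$
So $\mathcal A_0,\dots,\mathcal A_{r-1}$ all hold except with probability $0.01+\nu(2r/d+2\cdot10^4)\le0.02$. Markov's inequality for $z_{r-1}$ now gives $1/\sigma_r\le C(\nu/d+\nu^r)$ with probability at least $0.97$. On this event, $\sigma_r\ge C_2\kappa$, where $C_2$ can be made as large as we wish.

*Last round.* For each unit vector $e$, the variable $\langle\zeta_i,e\rangle$ is sub-Gaussian with constant parameter [Vershynin, 2018, Theorem 3.4.6]. A union bound over nets shows that, with probability $0.99$, every restriction of $E$ to at most $2s$ coordinates has norm at most $C\sqrt{m\bar s}$.

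On the union of its support with that of $v$, the vector $\mathrm{trunc}(g_r,s)$ is a best $s$-sparse approximation of $g_r$. Hence
$$|\mathrm{trunc}(g_r,s)-m\mu v|\le2C\sqrt{m\bar s}.$$
The same holds under $P_0$ with $\mu=0$. Since $m|\mu|=\sqrt{m\sigma_r}$, this proves the claims for estimation and for the first test.

For the second test, $\mathbb E|E|^2=d(m+4d/\rho)-\sigma_r$. Expanding the square gives $\mathrm{Var}|E|^2\le Cm^2d$, because $|\zeta_i|$ is constant. With probability $0.98$, therefore,
$$\big||g_r|^2-d(m+4d/\rho)-(m-1)\sigma_r\big|\le Cm(\sqrt{\sigma_r}+\sqrt d).$$
This separates $\sigma_r=0$ from $\sigma_r\ge C_2\sqrt d$. ∎

## 3 Proof of Theorem 4

The idea is that exponentially tilting the conditional law of $X$ is the same as shifting $\Omega$. A bounded shift of a Gaussian observation preserves events of high probability. So a variance that is nearly constant before tilting remains so after tilting, and this forces a Gaussian law.

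Identify $n\times d$ matrices with vectors in $\mathbb R^{nd}$, and put $\mathsf H=I_n\otimes H$. Implicit constants may depend on $d,\eta,H,\bar H$ and the second moment bound. Define

$$\Lambda(\omega)=\log\int e^{\langle\omega,x\rangle-\tau|x|^2/2}\,\Pr[X\in dx\mid\Pi],\qquad M(\omega)=\nabla\Lambda(\omega),\qquad A(\omega)=\nabla^2\Lambda(\omega).$$

Given $\mathcal F$, the matrices $X$ and $Y$ are independent, and $X$ has mean $M=M(\Omega)$ and covariance $A=A(\Omega)$. Let $A'=\mathrm{Cov}(Y|\mathcal F)$. Lemma 2, applied conditionally on $\Pi$, gives

$$\mathbb E[A^2\mid\Pi]\preceq I/\eta^2,\qquad\mathbb E|A|^2=O(n),\tag{4}$$

and the same for $A'$. Put

$$y=\mathsf H\tilde Y/\sqrt n,\qquad z=(I_n\otimes\bar H)M'/\sqrt n,\qquad W=\mathrm{Cov}(y|\mathcal F)=\mathsf HA'\mathsf H^T/n.$$

Then $\langle H,R\rangle=\langle\tilde X,y\rangle$, $\langle\bar H,S\rangle=\langle\tilde X,z\rangle$, and $\Sigma(H)=\mathrm{tr}(AW)$. We have $\mathbb E|y|^2+\mathbb E|z|^2=O(1)$. By (4), $\|W\|=O_P(n^{-1/2})$ and $\Sigma(H)=O_P(1)$.

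**Lemma 5.** Both $\mathbb E|y^TAy-\Sigma(H)|$ and $\mathbb E|\tilde X^TW\tilde X-\Sigma(H)|$ are $O(n^{-1/4})$.

*Proof.* Let $\Theta=\mathsf H^TA\mathsf H$. This matrix is $\mathcal F$-measurable and independent of $G'$, and $\mathbb E|\Theta|^2=O(n)$. Write $\bar G=\mathbb E[G'|\mathcal F]$ and $\tilde G=G'-\bar G=-\sqrt{\tau'}\,\tilde Y$. Then

$$n\tau'\,y^TAy=\tilde G^T\Theta\tilde G=(G'^T\Theta G'-\mathrm{tr}\,\Theta)-2\bar G^T\Theta\tilde G+(\mathrm{tr}\,\Theta-\bar G^T\Theta\bar G).$$

The first term has second moment $2\mathbb E|\Theta|^2=O(n)$. The last term is $\mathcal F$-measurable. For the middle term,
$$\mathbb E\big[|\bar G^T\Theta\tilde G|\,\big|\,\mathcal F\big]\le\sqrt{\tau'\|A'\|}\;|\Theta\bar G|.$$
Jensen's inequality gives $\mathbb E|\Theta\bar G|^2\le\mathbb E|\Theta G'|^2=O(n)$, and (4) gives $\mathbb E\|A'\|=O(\sqrt n)$. So the middle term has $L^1$ norm $O(n^{3/4})$.

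Since $\Sigma(H)=\mathbb E[y^TAy|\mathcal F]$, subtracting conditional expectations proves the first claim. The second follows by exchanging $X$ and $Y$. ∎

Let $\mathcal R=\sigma(X,Y,\Pi,\tau,\tau',G')$. Given $\mathcal R$, we have $\Omega\sim\mathcal N(\tau X,\tau I)$, while $y,z,W$ and the function $\Lambda$ are fixed. Define a path by $\xi_a=az$ for $0\le a\le1$ and $\xi_a=z+(a-1)y$ for $1\le a\le2$.

**Lemma 6.** Let $\Psi\ge0$ be an $\mathcal R$-measurable random function with $\mathbb E\Psi(\Omega)\le\epsilon_n$. Then $\int_0^2\Psi(\Omega+\xi_a)\,da=O_P(\epsilon_n)$.

*Proof.* Let $\mathcal B$ be the event that $y$, $z$, and the projection of $G$ onto their span all have norm at most $L$. Its probability tends to one as $L\to\infty$, uniformly in $n$. On $\mathcal B$, the Gaussian density at $G$ is at most $C(L,\eta)$ times the density at $G+\xi_a/\sqrt\tau$. Changing variables given $\mathcal R$ yields
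$$\mathbb E[\Psi(\Omega+\xi_a)\mathbf 1_{\mathcal B}]\le C(L,\eta)\,\epsilon_n.$$
Integrate over $a$ and apply Markov's inequality. ∎

*The mean moves by a bounded amount.* Given $\Pi$, the pair $(y,z)$ is independent of $A$. So (4) gives $\mathbb E(|Ay|+|Az|)=O(1)$. Lemma 6 with $\Psi(\omega)=|A(\omega)y|+|A(\omega)z|$ then shows that

$$\sup_{0\le a\le2}|M(\Omega+\xi_a)-M|=O_P(1).\tag{5}$$

*The variance does not move.* Apply Lemmas 5 and 6 to
$$\Psi(\omega)=\big|y^TA(\omega)y-(X-M(\omega))^TW(X-M(\omega))\big|.$$
By (5) and $\|W\|=o_P(1)$, the second quadratic form at $\omega=\Omega+\xi_a$ equals $\tilde X^TW\tilde X+o_P(1)$, uniformly in $a$. By Lemma 5, this is $\Sigma(H)+o_P(1)$. Hence

$$\int_1^2\big|y^TA(\Omega+\xi_a)y-\Sigma(H)\big|\,da=o_P(1).\tag{6}$$

*Conclusion.* The vector $M(\Omega+z)-M$ is $\mathcal F$-measurable and has norm $O_P(1)$. Given $\mathcal F$, its inner product with $y$ has mean zero and variance $O_P(\|W\|)$, so it is $o_P(1)$. Taylor's formula and (6) now give

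$$\Lambda(\Omega+z+y)-\Lambda(\Omega+z)-\langle M,y\rangle=\tfrac12\Sigma(H)+o_P(1).$$

On the other hand,
$$\mathbb E[e^{\langle\bar H,S\rangle+\langle H,R\rangle}\mid\mathcal F,Y]=e^{\Lambda(\Omega+z+y)-\Lambda(\Omega)-\langle M,z+y\rangle},$$
which is $O_P(1)$ by (5). It follows that, at each real point $(H,\bar H)$,

$$\psi_n(H,\bar H):=\mathbb E\Big[e^{\langle\bar H,S\rangle}\big(e^{\langle H,R\rangle}-e^{\Sigma(H)/2}\big)\,\Big|\,\mathcal F,Y\Big]\to0\quad\text{in probability}.$$

The function $\psi_n$ extends to an entire function of $2d^2$ complex variables. Its supremum on any bounded set is $O_P(1)$, because a moment generating function on such a set is bounded by its values at the vertices of a real cube. By Montel's theorem, $(\psi_n)$ is tight in the space of entire functions. Every weak limit vanishes at the real rational points, and so it vanishes identically. Evaluating at $(iH,i\bar H)$ proves the theorem. ∎

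## 4 Proof of Theorem 3

Unless stated otherwise, probabilities and conditional moments are taken under $P_0$. The resulting statistics are also defined under the equivalent measures $P=P_{H/\sqrt n}$.

**Step 1: Recording the information spent.** Let $f_t=F_{\Pi_t}/\int F_{\Pi_t}d\gamma$, which is the density of $X$ given $\Pi_t$ relative to $\gamma$. Define $f_t'$ likewise, and put
$$\ell_t=\lceil(\log f_t(X))_+\rceil,\qquad\ell'_t=\lceil(\log f'_t(Y))_+\rceil.$$
Since $\mathrm{KL}(P\|P_0)=O(1)$, Lemma 1 gives

$$\mathbb E_P\log\big(f_t(X)f'_t(Y)\big)=I_P(X,Y;\Pi_t)+\mathrm{KL}(P^{\Pi_t}\|P_0^{\Pi_t})\le\rho n+O(1).$$

Also $P_0[f_t(X)\le e^{-x}]\le e^{-x}$, so $\mathbb E\exp(\frac12(\log f_t(X))_-)\le2$. The Donsker–Varadhan inequality then gives $\mathbb E_P(\log f_t(X))_-=O(1)$, and the same holds for Bob. Therefore

$$\mathbb E_P(\ell_t+\ell'_t)\le\rho n+O(1).\tag{7}$$

Let Alice attach $\ell_t$ to each of her messages, and let Bob attach $\ell'_t$ to each of his. A party's number changes only when that party speaks. The extended transcript $\Pi_t^+$ still satisfies Lemma 1(a).

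We apply the construction (3) with $\Pi=\Pi_t^+$, using the same $\tau,\tau',G,G'$ for all $t$. We write $\mathcal F_t,M_t,A_t,R_t,\Sigma_t$, and so on, for the resulting objects.

Let $D_t=\mathrm{KL}(\mathrm{Law}(X|\mathcal F_t)\,\|\,\gamma)$. We claim that

$$D_t\le\ell_t+\eta nd+o_P(n).\tag{8}$$

By Bayes' rule, the log-density of this conditional law, evaluated at $X$, is

$$\log f_t(X)+\log\frac1{P_0(\ell_1,\dots,\ell_t\mid\Pi_t)}+\log\frac{p(\Omega\mid X,\tau)}{p(\Omega\mid\tau)}+\log\frac{p(\Omega\mid\tau)}{p(\Omega\mid\tau,\Pi^+_t)}.$$

We bound the four terms in turn.

- The first is at most $\ell_t$.
- The second is nonnegative. Its mean is an entropy, which is $O(\log n)$ by (7) with $H=0$.
- Given $\tau$, the third is a sum of $nd$ i.i.d. terms with bounded variance and mean $\frac12\log(1+\tau)\le\eta$.
- The exponential of the fourth has mean one, so its positive part has mean at most one.

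Thus the excess of the log-density over $\ell_t+\eta nd$ has a positive part of mean $O(\sqrt n)$. Taking conditional expectations given $\mathcal F_t$ proves (8).

**Step 2: The matrices $\Gamma_t$.** For an $nd\times nd$ matrix $Z$, let $[Z]$ be the average of its $n$ diagonal $d\times d$ blocks. Put $\Theta_t=A_t-I$ and $\varphi(x)=\min\{x^2,|x|\}$. For $t\ge1$, define

$$\Gamma_t=M_t^TM_t/n+[\varphi(\Theta_t)],$$

and define $\Gamma'_t$ in the same way for Bob.

Gaussian laws maximize entropy for a given covariance, so
$$2D_t\ge|M_t|^2+\mathrm{tr}\big(\Theta_t-\log(I+\Theta_t)\big).$$
Since $x-\log(1+x)\ge\varphi(x)/4$ for $x>-1$, we obtain

$$\mathrm{tr}\,\Gamma_t\le8D_t/n.\tag{9}$$

Next, expand $\Sigma_t(H)=\mathrm{tr}(A_t\mathsf HA_t'\mathsf H^T)/n$ as

$$\Sigma_t(H)=|H|^2+\mathrm{tr}(H^T[\Theta_t]H)+\mathrm{tr}(H[\Theta'_t]H^T)+\tfrac1n\mathrm{tr}(\Theta_t\mathsf H\Theta'_t\mathsf H^T).$$

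Because $X^TX/n\to I$ in $L^1$, we have $[\Theta_t]=-M_t^TM_t/n+o_P(1)$, and likewise for Bob.

In eigenbases of $\Theta_t$ and $\Theta'_t$, the last trace equals $\sum_{a,b}\theta_a\theta'_b(e_a^T\mathsf He'_b)^2$. For $x,x'\ge-1$, we have $xx'\ge-\varphi(x)-\varphi(x')$. To see this, it suffices to take $x\le0\le x'$, and to use $xx'\ge-(x^2+x'^2)/2$ if $x'\le1$ and $xx'\ge-x'$ otherwise. Summing over $a,b$ gives

$$|H|^2-\Sigma_t(H)\le J_t(H,H)+o_P(1).\tag{10}$$

For $t=0$, we have $\Sigma_0(H)=|H|^2/((1+\tau)(1+\tau'))$. So (10) also holds with $\Gamma_0=\Gamma_0'=2\eta I$.

**Step 3: The limit.** The answer, $T$, and all the variables $R_t,\Sigma_t,\Gamma_t,\Gamma'_t$ are tight, by (4) and (7)–(9). Pass to a subsequence along which they converge jointly in law. Call the limit $\mathbb P_0$, and put $d\mathbb P_H=e^{\langle H,T\rangle-|H|^2/2}d\mathbb P_0$. Lemma 3 gives (a).

By contiguity, (8) also holds under $P$. Then (7), (9) and Fatou's lemma give
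$$\mathbb E_H\mathrm{tr}(\Gamma_t+\Gamma'_t)\le8\rho+16\eta d\le24\rho,$$
which is (b).

For (c), fix $t$. By symmetry, suppose that Bob acts next, by sending message $t+1$ or by answering. Then $V_t$ is generated from $(\mathcal F_t,Y)$ and fresh randomness. Moreover,
$$T-R_t=M_t^TY/\sqrt n+S_t,$$
and the first term is a function of $(\mathcal F_t,Y)$. Theorem 4 therefore implies that, for every bounded continuous $\phi$,

$$\mathbb E_0\Big[\phi(V_t,\Sigma_t)\,e^{i\langle\bar H,T-R_t\rangle}\big(e^{i\langle H,R_t\rangle}-e^{-\Sigma_t(H)/2}\big)\Big]=0.$$

So under $\mathbb P_0$, given $(V_t,\Sigma_t,T-R_t)$, the matrix $R_t$ is centered Gaussian with covariance form $\Sigma_t$. Integrating it out, we get for measurable $\phi\ge0$

$$\mathbb E_H\phi(V_t)=\mathbb E_0\Big[\phi(V_t)\exp\Big(\langle H,T-R_t\rangle-\tfrac12\big(|H|^2-\Sigma_t(H)\big)\Big)\Big].$$

By (10), the quadratic form $J_t(H,H)-|H|^2+\Sigma_t(H)$ is almost surely nonnegative. Enlarge the space by a matrix $N_t$ that, given everything else, is centered Gaussian with this covariance form. Then $U_t=T-R_t+N_t$ satisfies (2). ∎

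## 5 Proof of Theorem 5

**Lemma 7.** Let $Z,Z'\in\mathbb R^n$ be jointly Gaussian standard vectors with cross-covariance $\lambda I$, where $0\le\lambda<1$. Let $f,f'$ be probability densities relative to $\gamma$, with means $\mu,\mu'$ and finite KL divergences $D,D'$ from $\gamma$. Then

$$\log\mathbb E[f(Z)f'(Z')]\ge\frac{\lambda\langle\mu,\mu'\rangle-2\lambda^2(D+D')}{1-\lambda^2}.$$

*Proof.* The log-density of $(Z,Z')$ relative to $\gamma\otimes\gamma$ is
$$\psi(z,z')=\text{const}+\frac{2\lambda\langle z,z'\rangle-\lambda^2|z|^2-\lambda^2|z'|^2}{2(1-\lambda^2)}.$$
Let $a=a(Z)$ and $a'=a'(Z')$ be the displacements from Lemma 4(a) for $f$ and $f'$.

The left side of the lemma is $\log\int e^\psi ff'\,d\gamma\,d\gamma$. By the Donsker–Varadhan inequality, it is at least
$$\mathbb E\psi(Z+a,Z'+a')-I(Z+a;Z'+a').$$
By data processing, the mutual information is at most $I(Z;Z')=\mathbb E\psi(Z,Z')$.

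We have $\mathbb E\langle a,Z'\rangle=\lambda\mathbb E\langle a,Z\rangle$, and similarly for $a'$. So the terms linear in the displacements cancel, which leaves the lower bound
$$\frac{\mathbb E\big[2\lambda\langle a,a'\rangle-\lambda^2|a|^2-\lambda^2|a'|^2\big]}{2(1-\lambda^2)}.$$
Lemma 4(b) gives $\mathbb E\langle a,a'\rangle\ge\langle\mu,\mu'\rangle-\frac\lambda2\mathbb E(|a|^2+|a'|^2)$. Lemma 4(a) then finishes the proof. ∎

Suppose that $n\rho\lambda^2<d/200$. Let $\Pi$ be the transcript followed by one more message. This message is the test decision, or the index of the estimate's largest coordinate in absolute value. Under $P_0$, we have $I(X,Y;\Pi)\le\rho n+\log d$.

Let $P_j$ be the model with $u=v=e_j$. Its likelihood ratio for $\Pi$ is $\mathbb E[f(Z)f'(Z')]$, where $f,f'$ are the densities of the columns $X_j,Y_j$ given $\Pi$ under $P_0$.

Apply Lemma 7 and average over $\Pi$ under $P_0$. By conditional independence, the term $\langle\mu,\mu'\rangle$ averages to $\mathbb E\langle X_j,Y_j\rangle=0$. Hence

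$$\mathrm{KL}(P_0^\Pi\|P_j^\Pi)\le3\lambda^2\big(I(X_j;\Pi)+I(Y_j;\Pi)\big).$$

All $2d$ columns are independent under $P_0$. So the average over $j$ is at most $3\lambda^2(\rho n+\log d)/d$, which is at most $0.01$ for large $d$. By Pinsker's inequality, the average total variation distance is at most $0.1$.

A test needs distance at least $1/3$ for every $j$. An estimator makes the last message equal $j$ with $P_j$-probability at least $2/3$, whereas the $P_0$-probabilities of these events average to $1/d$. Both are impossible. ∎

## 6 Proof of Theorem 6

Put $k=\lceil\log d\rceil\ge3$, $\delta=10^{-5}/r$, and $K_0=\log(1/\delta)$. Note that $K_0^{1/r}\le12$. Let

$$K^*=10^{-3}s/k^3\ \text{ for estimation},\qquad K^*=10^{-3}\min\{s/k^3,\sqrt d\}\ \text{ for testing}.$$

If $K^*<K_0$, the claim follows from Theorem 5. Otherwise, define $g\ge1$ and $h>0$ by

$$g=(K^*/K_0)^{1/r},\qquad h^2=\frac{\delta^2\,d\,g}{3120\,\rho}.$$

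It suffices to rule out success at level $h/\sqrt n$ for infinitely many $n$. Suppose that such protocols exist, and apply Theorem 3 with $\eta\le\min\{\rho/d,\,1/(2h^2)\}$.

**The prior.** Take $s$ disjoint blocks of $D=\lfloor d/s\rfloor\ge d/(2s)$ coordinates. Independently in each block, give $u$ one uniformly placed entry $\pm1/\sqrt s$ with a uniform sign. Let $v$ be an independent copy of $u$. Write $\theta=(u,v)$ and $H_\theta=h\,uv^T$. Let $\mathbb P$ be the joint law obtained by drawing $\theta$ and then sampling from $\mathbb P_{H_\theta}$.

**Lemma 8.** Let $u_1,\dots,u_k$ be independent draws from the prior, and suppose that $0\le k^3K\le s$. Then

$$\mathbb E\exp\Big(K\sum_{a<b}|\langle u_a,u_b\rangle|\Big)\le\exp(k+k^3K^2/d).$$

The same holds if the inner products omit some fixed blocks.

*Proof.* Fix signs $\sigma_{ab}$. Then $s\sum_{a<b}\sigma_{ab}\langle u_a,u_b\rangle$ is a sum of at most $s$ independent block contributions $\chi$. Each satisfies $\mathbb E\chi=0$, $|\chi|\le k^2$, and $\mathbb E\chi^2=\binom k2/D\le k^2s/d$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
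$$\mathbb E\exp\Big(kK\sum_{a<b}\sigma_{ab}\langle u_a,u_b\rangle\Big)\le\exp(k^4K^2/d).$$
Sum over the at most $e^{k^2}$ sign patterns, and take a $k$-th root by Jensen's inequality. ∎

**Truncated likelihoods.** Let $K_t=K_0g^t$, so that $K_r=K^*$. Define the event

$$\mathcal E_t=\{h^2u^T\Gamma_tu\le K_t,\ \ h^2v^T\Gamma'_tv\le K_t\}.$$

The event $\mathcal E_0$ always holds. For a fixed $t$, write $K=K_t$ and

$$L_\theta=\exp\big(\langle H_\theta,U_t\rangle-\tfrac12J_t(H_\theta,H_\theta)\big)\,\mathbf 1_{\mathcal E_t}.$$

By (2), every event $\mathcal B$ determined by $(\theta,V_t)$ satisfies $\mathbb P(\mathcal B\cap\mathcal E_t)=\mathbb E_0\mathbb E_\theta[L_\theta\mathbf 1_{\mathcal B}]$. Here $\mathbb E_\theta$ averages over the prior.

If $\mathcal E_t$ holds for both $\theta_a$ and $\theta_b$, the Cauchy–Schwarz inequality gives

$$J_t(H_{\theta_a},H_{\theta_b})=h^2\big(u_a^T\Gamma_tu_b\,\langle v_a,v_b\rangle+v_a^T\Gamma'_tv_b\,\langle u_a,u_b\rangle\big)\le K\big(|\langle u_a,u_b\rangle|+|\langle v_a,v_b\rangle|\big).$$

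Apply (2) with $\phi=1$ at the matrix $\sum_aH_{\theta_a}$. For any finite list of parameters, this yields

$$\mathbb E_0\prod_aL_{\theta_a}\le\exp\Big(K\sum_{a<b}\big(|\langle u_a,u_b\rangle|+|\langle v_a,v_b\rangle|\big)\Big).\tag{11}$$

In particular, $\mathbb E_0L_\theta^2\le e^{2K}$. So, by Cauchy–Schwarz,

$$\mathbb P(\mathcal B\cap\mathcal E_t)\le e^K\big(\mathbb E_0\mathbb E_\theta\mathbf 1_{\mathcal B}\big)^{1/2}.\tag{12}$$

The next lemma limits how well the directions of the next round can align with the truth.

**Lemma 9.** Let $\Gamma$ be a PSD matrix of trace at most one that is determined by $V_t$. Then

$$\mathbb P\Big(\mathcal E_t\cap\Big\{u^T\Gamma u>\frac{130K}{\delta d}\Big\}\Big)\le(e^6+2)\,\delta.$$

The same holds for $v$.

*Proof.* Let $m=1+\lfloor k^2K^2/d\rfloor$. Since $k^3K\le s\le d$, we have $m\le s$.

*The protocol cannot locate the support.* For a set $Q$ of $m$ coordinates in distinct blocks, put $N_Q=\mathbb E_\theta[L_\theta\mid Q\subseteq\mathrm{supp}\,u]$. Under this conditioning, the blocks that meet $Q$ contribute at most $m/s$ to each $|\langle u_a,u_b\rangle|$. So (11) and Lemma 8 give
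$$\mathbb E_0N_Q^k\le\exp\big(k^2Km/s+2k+2k^3K^2/d\big).$$
There are at most $d^m\le e^{km}$ sets $Q$. Therefore

$$\mathbb E_0\max_QN_Q\le\Big(\sum_Q\mathbb E_0N_Q^k\Big)^{1/k}\le\exp\big(m+kKm/s+2+2k^2K^2/d\big)\le e^{6m}.$$

Define weights $w_j=\min\{1,\delta mD\,\Gamma_{jj}\}$, which satisfy $\sum_jw_j\le\delta mD$. Let $W=\sum_{j\in\mathrm{supp}\,u}w_j$, and let $p_m$ be the $m$-th elementary symmetric polynomial of $(w_j)_{j\in\mathrm{supp}\,u}$. Then

$$\mathbb E_{\mathbb P}[m!\,p_m\mathbf 1_{\mathcal E_t}]=m!\,D^{-m}\,\mathbb E_0\sum_QN_Q\prod_{j\in Q}w_j\le(\delta m)^me^{6m}.$$

The weights are at most one. So if $W\ge2m-1$, then
$$m!\,p_m\ge W(W-1)\cdots(W-m+1)\ge m^m.$$
Markov's inequality gives

$$\mathbb P(\mathcal E_t\cap\{W\ge2m-1\})\le(e^6\delta)^m\le e^6\delta.$$

Write $u=u^++u^-$, where $u^+$ keeps the coordinates with $w_j=1$. Put $\Delta_0=\frac1s\sum_{j\in\mathrm{supp}\,u^-}\Gamma_{jj}$. When $W<2m-1$, the vector $u^+$ has at most $2m-2$ nonzero entries, and

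$$|u^+|^2\le\frac{2k^2K^2}{ds}\le\frac Kd,\qquad\Delta_0\le\frac{2m}{\delta mDs}\le\frac4{\delta d}.$$

*The protocol cannot predict the signs.* Under the product of $\mathbb P_0$ and the prior, the signs of $u$ are uniform given $\Gamma$ and the support. If $\epsilon$ is a uniform sign vector and $Z$ is PSD with trace one, comparison with a Gaussian vector gives
$$\mathbb E e^{\epsilon^TZ\epsilon/4}\le\det(I-Z/2)^{-1/2}\le\sqrt2.$$
So the event $\{(u^-)^T\Gamma u^->16K\Delta_0\}$ has probability at most $\sqrt2\,e^{-4K}$ under the product measure. By (12), its intersection with $\mathcal E_t$ has $\mathbb P$-probability at most $2e^{-K}\le2\delta$.

Outside the two exceptional events,
$$u^T\Gamma u\le2|u^+|^2+2(u^-)^T\Gamma u^-\le\frac{2K}{d}+\frac{128K}{\delta d}\le\frac{130K}{\delta d}.$$
The argument for $v$ is the same. ∎

**Induction over the rounds.** By Theorem 3(b), we have $\mathrm{tr}(\Gamma_{t+1}+\Gamma'_{t+1})\le24\rho/\delta$ except with probability $\delta$. Both matrices are determined by $V_t$, so Lemma 9 applies to them after normalizing their traces. Moreover,
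$$h^2\cdot\frac{24\rho}{\delta}\cdot\frac{130K_t}{\delta d}=gK_t=K_{t+1}.$$
Thus $\mathbb P(\mathcal E_t\setminus\mathcal E_{t+1})\le(2e^6+5)\delta\le812\,\delta$. Summing over $t<r$ gives $\mathbb P(\mathcal E_r)\ge0.99$.

**Estimation.** By symmetry, suppose that the answer $\hat\theta$ estimates $u$. For a fixed unit vector $w$, Hoeffding's inequality shows that $\langle w,u\rangle^2\ge3/4$ has prior probability at most $2e^{-3s/8}$. By (12) with $t=r$,

$$\mathbb P\big(\langle\hat\theta,u\rangle^2\ge3/4\big)\le0.01+\sqrt2\,e^{K^*-3s/16}<2/3,$$

since $s\ge1000K^*\ge1000K_0$. The success event is closed and the prior has finite support. So this contradicts Theorem 3(a).

**Testing.** Let $\bar L=\mathbb E_\theta L_\theta$ at $t=r$, so that $\mathbb E_0\bar L=\mathbb P(\mathcal E_r)\ge0.99$. Put $\kappa=\min\{s,\sqrt d\}$. The block calculation in Lemma 8 gives
$$\mathbb Ee^{\kappa|\langle u_1,u_2\rangle|}\le2e^{2\kappa^2/d}\le2e^2.$$
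Since $K^*\le10^{-3}\kappa$, inequality (11) and Jensen's inequality give $\mathbb E_0\bar L^2\le(2e^2)^{0.002}\le1.01$. Hence $\mathbb E_0(\bar L-1)^2\le0.03$.

By Theorem 3(a), $\mathbb P_0(\text{reject})\le1/3$. Therefore

$$\mathbb P(\text{reject})\le0.01+\mathbb E_0[\bar L\,\mathbf 1_{\text{reject}}]\le0.01+\tfrac13+\sqrt{0.03}<\tfrac23.$$

This again contradicts Theorem 3(a), and completes the proof. ∎
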